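# The Price of Reward-Blind Pessimism for Tabular Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many pessimistic penalties in offline reinforcement learning (RL) measure mismatch in the dynamics without looking at the reward. One example is the Stein discrepancy between the data and the true transition model. We determine what this costs in discounted tabular problems with i.i.d. transitions and known rewards. Suppose that value iteration may use the best of $M$ reward-blind additive penalties, each an arbitrary function of the data and the true model. With $S$ states, effective horizon $H$ and concentrability at most $\bar C$, the smallest worst-case ratio of its sub-optimality to the minimax rate is
$$\Phi=\min\{\sqrt S,\ \sqrt H,\ \bar C^{1/(4M)}\},$$
up to logarithms and powers of $M$. This holds given $M+2$ actions, at least $H^3S^3\bar C$ samples, and $\Phi^2$ at least a constant times $M^3$. In particular, no such method with fixed $M$ improves the horizon exponent 4 stated for information-directed pessimism. The first two terms of $\Phi$ are attained by a new penalty that measures how irreversible an action is.

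## 1. Introduction

Offline RL seeks a good policy for a Markov decision process (MDP) from a fixed batch of transitions. The batch covers some state-action pairs poorly, and the usual remedy is *pessimism*: subtract a penalty from the reward and plan in the empirical model (Jin et al., 2021; Rashidinejad et al., 2021). With $T$ samples and concentrability coefficient $C^\star\ge2$, the minimax sub-optimality is $\sqrt{H^3SC^\star/T}$ up to logarithms. Li et al. (2024) attain it with a Bernstein penalty, which is computed from the value iterates and hence depends on the reward.

Other penalties look only at the dynamics. They include count-based bounds (Rashidinejad et al., 2021) and estimates of transition error (Yu et al., 2020). Information-directed pessimism (Koppel et al., 2024) goes further. It charges each pair the discrete Stein discrepancy (DSD) between its observed successors and the *true* transition row, and in its basic form it is given the score function of that row. Its stated rate is $\sqrt{H^4SC^\star/T}$. Since this penalty may consult the true model, one might hope to close the gap with a better kernel, discrepancy or coefficient. This leads us to ask:

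*How much is lost by measuring mismatch without the reward? How much of that loss can tuning recover?*

The obstruction turns out to be irreversibility. A reward-blind penalty must guard every decision on which some reward could place high stakes, and a single trajectory can pass through $\min\{S,H\}$ such decisions. Our **contributions** are to:

- prove a lower bound of order $\Phi/M^5$ on the excess factor, for every list of $M$ reward-blind penalties, even when the best one is chosen by an oracle (Theorem 4.1, which needs $M+2$ actions and sufficiently large $\Phi$ and $T$);
- introduce an irreversibility penalty (Sec. 3), and obtain an upper bound of order $\Phi$, up to logarithms, from the data alone when $T\ge H^3S^3\bar C$ (Theorem 4.2);
- deduce that the exponent 4 cannot be lowered for any fixed $M$, even when the data distribution comes from a behavioral policy (Corollary 4.3).

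Appendix A compares these results with earlier work.

## 2. Problem Formulation

An MDP has $S$ states, at most $A$ actions at each state, transition rows $P_{s,a}$, a known reward $r(s,a)\in[0,1]$ and an initial distribution $\rho$. The discount is $\gamma$, and $H=1/(1-\gamma)\ge2$. For a deterministic policy $\pi$, let $d^\pi=\rho(I-\gamma P^\pi)^{-1}$, which has total mass $H$. Write $\langle d^\pi,f\rangle=\sum_sd^\pi(s)f(s,\pi(s))$, so that the return is $J(\pi)=\langle d^\pi,r\rangle$.

Fix a deterministic optimal policy $\pi^\star$. Let $V^\star,Q^\star,J^\star$ be its values and $\mu_{\pi^\star}$ its normalized state-action occupancy. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.1. Offline Reinforcement Learning

The batch $\mathcal D$ consists of $T$ independent triples with $(s,a)\sim\mu$ and $s'\sim P_{s,a}$. Let $n(s,a)$ be the number of occurrences of $(s,a)$ and $\hat P_{s,a}$ its empirical row. For an unvisited pair we set $n=1$ and take the row to be uniform. Occupancies under $\hat P$ are written $\hat d^\pi$. With $0/0=0$, define
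$$C^\star=\max_{s,a}\frac{\mu_{\pi^\star}(s,a)}{\mu(s,a)},\qquad \varepsilon^\star=\sqrt{\frac{H^3SC^\star}{T}}.$$

### 2.2. Reward-Blind Pessimism

Given a penalty $b(s,a)\in\mathbb R$, pessimistic value iteration converges to the solution of
$$\hat Q_b(s,a)=r(s,a)-b(s,a)+\gamma\hat P_{s,a}\hat V_b,\qquad \hat V_b(s)=\max_a\hat Q_b(s,a).\tag{2.1}$$
Put $\hat J_b=\rho\hat V_b$.

**Definition 2.1.** An *$M$-penalty method* first computes penalties $b^1,\dots,b^M$ from $(\mathcal D,P,\mu,\rho)$ and internal randomness, without access to $r$. It then selects one of them by any measurable rule, which may use $r$ and $P$. It returns a deterministic policy $\hat\pi$ that is greedy for (2.1).

The penalties may have either sign, and each entry may depend on the whole model. The known-score DSD penalty of Koppel et al. (2024) is the case $M=1$, for any kernel. Tuning its coefficient over their four-point grid, by evaluation in the true environment, is the case $M=4$. Their estimated-score variant uses the value iterates through their Eq. (3.10) and falls outside the definition.

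## 3. Irreversibility-Directed Pessimism

**On the obstruction.** Informally, consider a chain of $H$ stages. Each stage offers a well-sampled action and an action with only $n$ samples, and the two have the same true row. For each stage, some reward makes the outcome of that stage worth order $H$. To be safe under that reward, the penalty must charge the second action an extra $H/\sqrt n$ whenever its sample looks favorable.

Now take a reward with no such stakes that slightly prefers the second action everywhere. The same charges reject that action at a constant fraction of stages, at a total cost of $H^2/\sqrt n$. Knowing $P$ does not help, since all these problems share $P$ and $\mathcal D$. We next build a penalty that charges only for stakes that some reward could create.

### 3.1. Irreversibility

Let $L=c\log(2SAT)$ for a large absolute constant $c$, and let $\eta=\min\{1,2\sqrt{L/n}\}$. For each state $s$, let $h_s\in[0,1]^S$ be the unique solution of
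$$h_s(s)=1,\qquad h_s(s')=\max\Big\{0,\ \max_a\big[\gamma\hat P_{s',a}h_s-\eta(s',a)\big]\Big\}\quad(s'\ne s).\tag{3.1}$$
This is a pessimistic estimate of the best discounted probability of reaching $s$. The *irreversibility* of $(s,a)$ is
$$\omega(s,a)=1-\gamma\hat P_{s,a}h_s+\eta(s,a)\in[0,2].$$

**Proposition 3.1.** *For every reward such that $\gamma(\hat P-P)V^\star\le H\eta$ at all pairs,*
$$\gamma\operatorname{Var}_{\hat P_{s,a}}(V^\star)\le2H^2\omega(s,a).$$
*Moreover, every deterministic policy $\pi$ satisfies $\langle\hat d^\pi,\omega\rangle\le\min\{2H,\ S(1+\langle\hat d^\pi,\eta\rangle)\}$.*

The proof is in Appendix B.1.

### 3.2. Penalties

We use an irreversibility penalty and a family of inverse-count penalties:
$$b^{\rm irr}=\min\Big\{H,\ H\sqrt{\frac{2L\omega}{n}}+\frac{3HSL}{n}\Big\},\qquad b^{\varepsilon}=\min\Big\{H,\ \Big(\frac{4H^2}{\varepsilon}+2HS\Big)\frac Ln\Big\}.\tag{3.2}$$
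The family $b^\varepsilon$ adapts the online bonuses of Ménard et al. (2021) and Lee & Oh (2025). Its role here is to show that the exponent $1/(4M)$ in the lower bound is sharp.

**Computational effort.** Computing $b^{\rm irr}$ requires solving the $S$ discounted dynamic programs (3.1), once for all rewards.

## 4. Convergence and Its Limits

Fix $M\ge1$ and $\bar C\ge1$, and let $\Phi=\min\{\sqrt S,\sqrt H,\bar C^{1/(4M)}\}$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Suppose $A\ge M+2$, $\Phi^2\ge c_0M^3$ and $T\ge\Phi^2HS\bar C$. For every $M$-penalty method there is an instance with $C^\star\le\bar C$ on which*
$$\mathbb E[J^\star-J(\hat\pi)]\gtrsim\frac{\Phi}{M^5}\sqrt{\frac{H^3SC^\star}{T}}.$$

See Appendix C for proof. The condition on $T$ says exactly that $\Phi\sqrt{H^3S\bar C/T}\le H$. The hard instances differ only in their rewards.

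**Theorem 4.2.** *Suppose $C^\star\le\bar C$ and $T\ge H^3S^3\bar C$.*

*(i) The single penalty $b^{\rm irr}$ gives $\mathbb E[J^\star-J(\hat\pi)]\lesssim L^2\sqrt{\min\{S,H\}}\;\varepsilon^\star$.*

*(ii) Let $\varepsilon_k=\bar C^{(2k-1)/(4M)}\sqrt{H^3S/T}$ for $1\le k\le M$. Selecting the penalty $b^{\varepsilon_k}$ that maximizes $\hat J_{b^{\varepsilon_k}}-\varepsilon_k$ gives $\mathbb E[J^\star-J(\hat\pi)]\lesssim L^2\bar C^{1/(4M)}\varepsilon^\star$.*

See Appendix D for proof. Neither method uses $P$ or $\mu$. Under the hypotheses of both theorems,
$$\frac{\Phi}{M^5}\ \lesssim\ \inf_{M\text{-penalty methods}}\ \sup_{C^\star\le\bar C}\ \frac{\mathbb E[J^\star-J(\hat\pi)]}{\varepsilon^\star}\ \lesssim\ L^2\Phi .$$
For fixed $M$ and a wide range of possible coverage, reward-blindness therefore multiplies the sample complexity by $\min\{S,H\}$. For $S=\bar C=H$, $A=M+2$ and $T=H^7$, a polylogarithmic ratio requires $M=\Omega(\log H/\log\log H)$, and $M=\lceil\log H\rceil$ suffices.

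**Corollary 4.3.** *Fix $M$, $\beta<4$ and $c'>0$. No $M$-penalty method guarantees*
$$\mathbb E[J^\star-J(\hat\pi)]\le c'\log^{c'}(HSAT)\Big[\sqrt{\frac{H^\beta SC^\star}{T}}+\frac{(HSAC^\star)^{c'}}{T}\Big]$$
*for all $T$ and all instances, even if $\mu$ must be the discounted occupancy of a stationary behavioral policy started from $\rho$.*

See Appendix C.4 for proof. Thus the exponent in Theorem 4.3 of Koppel et al. (2024) is the best possible for this class, and Theorem 4.2(i) attains it.

We do not rely on their theorem for attainability, because the $n^{-1/2}$ decay of the DSD in their Lemma D.3 is not uniform in $P$. Take a two-state row $(1-\tau,\tau)$, fix $n$ and let $\tau\to0$. With probability tending to one, all samples equal state 1. Their Stein operator then gives $f(2)-\tau f(1)/(1-\tau)$, whose supremum over the unit ball tends to 1.

## 5. Conclusions

Up to the factors and under the conditions in Sec. 4, the cost of reward-blind additive pessimism is $\Phi$, and access to the true dynamics does not reduce it. The lower bound concerns the planner (2.1). It does not cover value-dependent penalties, truncated value iteration or Q-learning. We have not optimized the powers of $M$ or the sample-size condition in Theorem 4.2.

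## A. Expanded Literature Review

The table lists the factor multiplying $SC^\star/T$ in the squared sub-optimality, omitting logarithms and lower-order terms.

| Penalty | Reward-blind | Factor | Reference |
|---|---|---|---|
| Hoeffding | yes | $H^5$, upper bound | Rashidinejad et al. (2021) |
| Known-score DSD | yes | $H^4$, stated upper bound | Koppel et al. (2024) |
| Bernstein | no | $H^3$, minimax | Li et al. (2024) |
| Best possible, for fixed $M$ and large $\bar C,T$ | yes | $H^3\min\{S,H\}$, both bounds | This work |

Yin & Wang (2021) contrast Hoeffding and Bernstein penalties through their upper bounds, and Sun et al. (2023) advocate value-aware penalties in deep RL. The closest negative results that we know concern bandits. Rashidinejad et al. (2021) show that one confidence parameter cannot serve both $C^\star<2$ and $C^\star\ge2$. Xiao et al. (2021) rule out instance optimality, and Li et al. (2022) separate confidence geometries in linear contextual bandits. We know of no earlier lower bound separating all reward-blind penalties from the minimax rate in MDPs.

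Several ingredients are borrowed. The ratio criterion follows Carmon & Hinder (2024). Return probabilities serve as a safety constraint in Moldovan & Abbeel (2012). Lemma B.1 is the total-variance argument of Azar et al. (2013), and Lemmas B.2 and B.3 are multiplicative changes of measure in the spirit of Foster et al. (2021). Splitting a Bernstein bound into a variance term and a $1/n$ term follows Lee & Oh (2025).

## B. Technical Lemmas and Their Proofs

### B.1. Proof of Proposition 3.1

Fix $s$ and let $f=1+(V^\star-V^\star(s))/H\in[0,2]$, so that $f(s)=1$. Since $V^\star(s')\ge\gamma P_{s',a}V^\star$, the hypothesis gives $f(s')\ge\gamma\hat P_{s',a}f-\eta(s',a)$ at every pair. Thus $f$ is a supersolution of the monotone contraction (3.1), and $f\ge h_s$. At the pair $(s,a)$,
$$\frac{\gamma\operatorname{Var}_{\hat P}(V^\star)}{H^2}\le\gamma\hat P|f-1|=\gamma\hat P(f-1)+2\gamma\hat P(1-f)_+\le(1+\eta-\gamma)+2\gamma(1-\hat Ph_s)\le2\omega .$$

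For the second claim, note that $\langle\hat d^\pi,h_s-\gamma\hat Ph_s\rangle=\rho h_s\le1$. The integrand equals $\omega-\eta$ at $s$ and is at least $-\eta$ elsewhere. Hence $\hat d^\pi(s)\omega(s,\pi(s))\le1+\langle\hat d^\pi,\eta\rangle$, and we sum over $s$. The bound $2H$ follows from $\omega\le2$. ∎

### B.2. Auxiliary Lemmas for the Upper Bound

Let $\xi=\gamma(\hat P-P)V^\star$. With probability at least $1-1/T$, the following hold simultaneously:

- **(E1)** $|\xi|\le\gamma\sqrt{L\min\{\operatorname{Var}_P(V^\star),\operatorname{Var}_{\hat P}(V^\star)\}/n}+HL/n$ at all pairs;
- **(E2)** $\mathrm{KL}(\hat P_{s,a}\|P_{s,a})\le SL/n$ at visited pairs;
- **(E3)** $n\ge T\mu/L$ at all pairs.

Given the counts, (E1) follows from Bernstein's inequality and its empirical version (Audibert et al., 2009, Theorem 1). The latter bounds the deviation of a mean of $n$ i.i.d. variables in $[0,H]$ by $\sqrt{2\hat v\log(3/\delta)/n}+3H\log(3/\delta)/n$ with probability $1-\delta$, where $\hat v$ is the empirical variance. The method of types gives $\Pr(\mathrm{KL}\ge x)\le(n+1)^Se^{-nx}$, which yields (E2). A Chernoff bound yields (E3).

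We work on this event here and in Appendix D. Since $|\xi|\le H$, (E1) implies $|\xi|\le H\eta$.

**Lemma B.1.** *Let each row of $W$ be a probability vector or zero, let $d=\rho(I-\gamma W)^{-1}$, and let $f\in[0,B]^S$. Then*
$$\gamma\langle d,\operatorname{Var}_Wf\rangle\le2B\langle d,(f-\gamma Wf)_+\rangle\le2B^2+2B\langle d,(\gamma Wf-f)_+\rangle .$$

*Proof.* Pointwise, $\gamma\operatorname{Var}_Wf\le\gamma Wf^2-(\gamma Wf)^2\le(\gamma Wf^2-f^2)+2B(f-\gamma Wf)_+$. Now use $\langle d,\gamma Wf^2-f^2\rangle=-\rho f^2\le0$ and $\langle d,f-\gamma Wf\rangle=\rho f\le B$. ∎

**Lemma B.2.** *Let $0\le b\le H$, with $b=H$ at unvisited pairs, and let $\hat\pi$ be greedy for (2.1). Call $s$ live if $b(s,\hat\pi(s))<H$, and dead otherwise. Let $\tilde d$ count the discounted visits of $\hat\pi$, under $\hat P$, strictly before the first dead state. Then*
$$J^\star-J(\hat\pi)\le2\big[J^\star-\hat J_b+\langle\tilde d,\ \xi+2HSL/n-b\rangle\big].$$

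*Proof.* Run $\hat\pi$, ending the trajectory at a dead state, and otherwise with probability $1-\gamma$ at each step. Let $\mathbb E$ and $\hat{\mathbb E}$ refer to this process under $P$ and $\hat P$. Put $g(s)=V^\star(s)-Q^\star(s,\hat\pi(s))$ at live states and $g(s)=V^\star(s)$ at dead states. Let $X=\sum_tg(s_t)\ge0$.

From any start $s$, telescoping shows that $\mathbb EX$ equals $V^\star(s)$ minus the expected reward collected at live states. It therefore lies in $[V^\star(s)-V^{\hat\pi}(s),H]$. The Markov property then gives
$$\mathbb EX^2\le2\,\mathbb E\sum_tg(s_t)\sum_{t'\ge t}g(s_{t'})\le2H\,\mathbb EX .$$
By the chain rule and (E2), the KL divergence of the empirical trajectory law from the true one is at most $\mathcal K=\langle\tilde d,SL/n\rangle$. The Donsker–Varadhan inequality yields, for $\lambda>0$,
$$-\lambda\hat{\mathbb E}X\le\mathcal K+\log\mathbb Ee^{-\lambda X}\le\mathcal K-\lambda(1-\lambda H)\mathbb EX .$$
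Taking $\lambda=1/(2H)$ gives $\mathbb EX\le2\hat{\mathbb E}X+4H\mathcal K$.

Telescoping under $\hat P$ gives $\hat{\mathbb E}X=J^\star+\langle\tilde d,\xi-r\rangle$. At dead states, $\hat V_b\le1-H+\gamma H=0$, so $\hat J_b\le\langle\tilde d,r-b\rangle$. Combining these relations proves the lemma. ∎

Write $d^\star$ and $\hat d^\star$ for the occupancies of $\pi^\star$, and put $\Gamma=\langle d^\star,L/n\rangle$.

**Lemma B.3.** *Every function $f$ with values in $[0,B]$, possibly depending on the data, satisfies $\langle\hat d^\star,f\rangle\le2\langle d^\star,f\rangle+8HBS\Gamma$.*

*Proof.* Let $v=f+\gamma\hat Pv\in[0,HB]^S$ along $\pi^\star$, and let $\lambda=1/(4HB)$. Donsker–Varadhan, (E2), and $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\chi:=\gamma\big((\hat P-P)v\big)_+\le\gamma\lambda\operatorname{Var}_Pv+SL/(\lambda n).$$
At unvisited pairs this holds trivially. Since $v-\gamma Pv\le f+\chi$, Lemma B.1 gives $\langle d^\star,\chi\rangle\le\frac12\langle d^\star,f+\chi\rangle+4HBS\Gamma$. The claim follows from $\langle\hat d^\star,f\rangle=\rho v\le\langle d^\star,f+\chi\rangle$. ∎

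## C. Proof of Theorem 4.1 and Corollary 4.3

### C.1. The Construction

Let $c_1$ be a large integer constant. Take $K=2^q-1\ge c_1M$, an integer $m\ge c_1M^2$, and $H\ge2K$. In particular, $\gamma\ge0.9$. Put $N=mK$ and $p=K/H$.

**Transitions.** There is an absorbing terminal state, and there are $K+1$ absorbing *code states* indexed by $\mathbb F_2^q$. Let $B_1,\dots,B_K$ be the linear hyperplanes of $\mathbb F_2^q$, so that $|B_i\cap B_{i'}|=|B_i|/2$ for $i\ne i'$. For each $i$, a *hub* $e_i$ moves to a uniform element of $B_i$.

There are also $m$ chains of $K$ stages. Stage $i$ of a chain is a *gadget* with four states:

- At $x$, each of the actions $a_{-1},a_0,\dots,a_M$ moves to $y$ with probability $p$, and to $z$ otherwise.
- At $y$, the action *stay* moves to $w$ and the action *exit* moves to $e_i$.
- The state $z$ moves to $w$.
- The state $w$ advances with probability $p$ to the next stage's $x$ (to the terminal state if $i=K$). Otherwise it returns to its own $x$.

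The distribution $\rho$ is uniform on the $m$ first-stage states $x$.

**Data.** Assume that there are numbers $n_k=n_0K^{-2k}$ and an absolute constant $c_2>0$, independent of $c_1$, such that for all $x$, all $0\le k\le M$ and all pairs $(s,a)$ above,
$$c_2n_k\le T\mu(x,a_k)\le n_k,\qquad T\mu(x,a_{-1})\ge c_2n_0,\qquad T\mu(s,a)\ge M^2HK.\tag{C.1}$$
Set $\sigma_k=\sqrt{p/n_k}$, $\kappa=10^{-6}M^{-2}$ and $\delta_k=\kappa H\sigma_k/5$. Then $\delta_k\le1/4$ and $\delta_{k+1}=K\delta_k$.

**Rewards.** Take a *level* $j\in\{0,\dots,M\}$, a stage $i$ and $\theta\in[5/8,3/4]$. The reward $r^{j,i,\theta}$ equals

- $\theta$ on $B_i$, and $1/8$ on the other code states;
- $1/2-\delta_{\max\{j,k\}}$ at every pair $(x,a_k)$ with $k\ne j$;
- $1/2$ everywhere else.

**Proposition C.1.** *Under (C.1), every $M$-penalty method has $\mathbb E[J^\star-J(\hat\pi)]\gtrsim M^{-4}\sqrt{KH^3/n_j}$ for some reward $r^{j,i,\theta}$.*

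### C.2. Auxiliary Lemmas

**Lemma C.2.** *Under $r=r^{j,i,\theta}$, the optimal policy plays $a_j$ at every $x$ and exits exactly at stage $i$. Its occupancy $\mu_{\pi^\star}$ is at most $1/N$ at each $x,z,w$, at most $p/N$ at each $y$, at most $1/H$ at hubs, and at most $2/(K+1)$ at code states.*

*Given a deterministic policy $\pi$, assign a gadget the loss $1$ if $\pi$ acts suboptimally at some $y$ in its chain, and the loss $1/2-r(x,\pi(x))$ otherwise. Let $\ell(i')$ be the average loss of the gadgets at stage $i'$. Then*
$$J^\star-J(\pi)\gtrsim\frac HK\sum_{i'=1}^K\ell(i').\tag{C.2}$$

*Proof.* Measure values relative to $H/2$. Never exiting and always playing $a_j$ earns $0$. Exiting at a stage other than $i$ earns at most $-\gamma^2H/16$. Exiting at stage $i$ earns $u=\gamma^2H(\theta-1/2)\ge H/10$. Staying there earns at most $u/2$, because $y$ is revisited with probability $(1-p)/(2-p)\le1/2$. So every wrong decision at a state $y$ has gap $V^\star-Q^\star\ge H/20$. At $x$ all rows agree, so the gap is the reward deficit.

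Suppose that a policy exits a gadget with probability $\zeta$ at each visit to $y$. Per entry, the discounted number of visits to $x$ is
$$v=\big[1-\gamma^3(1-p\zeta)(1-p)\big]^{-1}\in\Big[\frac1{p(1+\zeta+3/K)},\ \frac1p\Big].\tag{C.3}$$
The discounted number of visits to $y$ is $\gamma pv$. The upper bound in (C.3) gives the occupancy bounds in the gadgets. Those at hubs and code states hold because a trajectory exits at most once.

The discounted probability of advancing is $\gamma^3p(1-p\zeta)v$. It is at least $1-6/K$ if $\zeta\le1/K$, and at least $1/10$ if $\zeta=1$. Hence a stage is entered with discounted probability $\gtrsim1$ from the start of its chain, provided all earlier exit decisions are correct.

Now use $J^\star-J(\pi)=\langle d^\pi,V^\star-Q^\star\rangle$. In a chain with a wrong exit decision, the first such decision costs $\gtrsim H$. In any other chain, each $x$ has $\gtrsim H/K$ discounted visits. Averaging over the chains gives (C.2). ∎

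In a gadget, let $\hat p_k=\hat P_{x,a_k}(y)$, and let $\hat p_w$ be the empirical probability of advancing from $w$. Call a gadget at stage $i$ *regular* if:

- **(R1)** every pair in its chain, and every pair at a hub, code or terminal state, has count within a factor 2 of its mean;
- **(R2)** $\hat p_k\le2p$ for all $k$, and $\hat p_w\ge p/2$;
- **(R3)** $\hat P_{e_{i'}}(B_i)\le3/4$ for all $i'\ne i$.

For $1\le k\le M$, call the gadget *$k$-lucky* if $\hat p_k-\hat p_{k'}\ge\sigma_k/2$ for all $k'<k$.

**Lemma C.3.** *A given gadget is irregular with probability $\lesssim1/(MK)$. Given all counts, the events of being $k$-lucky are independent across gadgets, and each has probability at least $1/100$ if the gadget satisfies (R1).*

*Proof.* Put $n_{\min}=M^2HK$. By Chebyshev's inequality, (R1) fails with probability $\lesssim KM/n_{\min}$. Given counts satisfying (R1), conditions (R2) and (R3) fail with probabilities $\lesssim M/(pn_{\min})$ and $\lesssim K/n_{\min}$. Each of these bounds is $\lesssim1/(MK)$.

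Given the counts, the empirical rows are independent. Under (R1), $\hat p_k$ has standard deviation at least $\sigma_k/2$, and its count times $p$ is at least $K^2/2$. A standard normal variable exceeds 2 with probability greater than $0.022$. The Berry–Esseen theorem therefore gives $\Pr(\hat p_k\ge p+\sigma_k)\ge1/50$ for large $c_1$.

With $n_{-1}=n_0$, Chebyshev's inequality bounds the probability that $\hat p_{k'}>p+\sigma_k/2$ for some $k'<k$ by $(8/c_2)\sum_{k'<k}n_k/n_{k'}\le1/2$. The two events are independent, which proves the claim. ∎

For a given gadget, penalty and reward, let $\alpha=\hat Q_b(y,\text{exit})-\hat Q_b(y,\text{stay})$. A penalty could try to hide the stakes by making $\alpha$ barely positive. The next lemma shows that it can do so only for a few values of $\theta$.

**Lemma C.4.** *Fix any penalty $b$, a level $j$ and a regular gadget at stage $i$. Let $\alpha(\theta)$ refer to $r^{j,i,\theta}$. Then $\alpha(\theta)-\alpha(\theta')\ge H(\theta-\theta')/30$ whenever $\theta>\theta'$.*

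*Proof.* Let $\varphi$ be the difference between the two functions $\hat V_b$, and put $D=\gamma^2H(\theta-\theta')$. By (R1), all relevant rows are supported on true successors. Thus $\gamma\varphi(e_i)=D$, and $\varphi=0$ at the terminal state. By (R3), $\gamma\varphi(e_{i'})\le3D/4$ for $i'\ne i$.

On the chain, $\varphi(s)\le\gamma\max_a\hat P_{s,a}\varphi$. Applying this at a maximizing state shows that $\varphi\le3D/4$ on later stages, and then that $\varphi\le D$ on the gadget. So $\psi=D-\varphi$ is nonnegative on these states, and
$$\psi(w)\ge\hat p_wD/4+(1-\hat p_w)\psi(x),\qquad\psi(x)\ge(1-2p)\psi(z),\qquad\psi(z)\ge\psi(w).$$
It follows that $\psi(w)\ge\frac D4\cdot\frac{\hat p_w}{\hat p_w+2p}\ge D/20$. Finally,
$$\alpha(\theta)-\alpha(\theta')=D-\gamma\varphi(w)\ge\gamma\psi(w)\ge H(\theta-\theta')/30.\qquad∎$$

**Lemma C.5.** *Let $r$ and $r'$ have levels $j<k$, and let $\pi$ and $\pi'$ be greedy for them under the same penalty. Consider a regular, $k$-lucky gadget where $\alpha\ge\kappa H$ under $r$, and where $\pi'$ stays at $y$ and plays $a_k$ at $x$. Then $\pi(x)=a_{k'}$ for some $k'>j$.*

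*Proof.* Both $z$ and $(y,\text{stay})$ have reward $1/2$ and lead to $w$. Hence
$$\Delta:=\hat V_b(y)-\hat V_b(z)=b(z)-b(y,\text{stay})+\alpha_+ .$$
Let $\Delta$ and $\Delta'$ be its values under $r$ and $r'$. Since $\pi'$ stays, $\Delta-\Delta'\ge\kappa H$.

Suppose $\pi(x)=a_{k'}$ with $k'\le j$. Add the inequality saying that $\pi$ prefers $a_{k'}$ to $a_k$ to the one saying that $\pi'$ prefers $a_k$ to $a_{k'}$. The penalties cancel, leaving
$$[r(x,a_{k'})-r(x,a_k)]+[r'(x,a_k)-r'(x,a_{k'})]\ge\gamma(\hat p_k-\hat p_{k'})(\Delta-\Delta').$$
The left side is at most $2\delta_k=0.4\kappa H\sigma_k$, while the right side is at least $0.45\kappa H\sigma_k$. This is a contradiction. ∎

### C.3. Proof of Proposition C.1

Independently of the data and the method's randomness, draw distinct stages $i_0,\dots,i_M$ uniformly, and draw $\theta_0,\dots,\theta_M$ independently and uniformly from $[5/8,3/4]$. Run the method on each reward $r_j=r^{j,i_j,\theta_j}$, using the same data and the same list of penalties. Let $\pi_j$ be its output, and let $\ell_j$ be the corresponding stage losses from Lemma C.2.

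Call a gadget at stage $i_j$ *ambiguous* if some listed penalty gives $0\le\alpha<\kappa H$ under $r_j$. The list does not depend on $\theta_j$. By Lemma C.4, a regular gadget is therefore ambiguous with conditional probability at most $240M\kappa$.

For $j<k$, let $F_{jk}$ be the fraction of gadgets at stage $i_j$ that are regular, $k$-lucky and unambiguous. We claim that
$$\mathbb E\min_{j<k}F_{jk}\ge1/200.\tag{C.4}$$
To see this, let $Z_{jk}$ be the fraction that are $k$-lucky or violate (R1), and let $Y_j$ be the fraction that are irregular or ambiguous. Then $F_{jk}\ge Z_{jk}-Y_j$. Given the stages and counts, $Z_{jk}$ is an average of $m$ independent indicators, each with mean at least $1/100$. There are at most $M^2$ pairs $j<k$, so
$$\mathbb E\max_{j<k}\big(\tfrac1{100}-Z_{jk}\big)_+\le\sqrt{\frac{M^2}{4m}},\qquad\mathbb E\sum_{j<M}Y_j\le O(1/K)+240M^2\kappa .$$
These bounds prove (C.4) for large $c_1$.

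There are $M+1$ rewards and only $M$ penalties, so some $r_j$ and $r_k$ with $j<k$ use the same penalty. Take a gadget counted by $F_{jk}$, and suppose that its loss under $\pi_k$ is below $\delta_k$. Then $\pi_k$ stays at $y$ and plays $a_k$ at $x$. If $\pi_j$ stays at $y$, its loss is 1. If $\pi_j$ exits, then $\alpha\ge\kappa H$ by unambiguity, and Lemma C.5 makes its loss at least $\delta_{j+1}$.

Thus $\ell_j(i_j)/\delta_{j+1}+\ell_k(i_j)/\delta_k\ge F_{jk}$ for this pair. By (C.4),
$$\sum_{j<M}\frac{\mathbb E\,\ell_j(i_j)}{\delta_{j+1}}+\sum_{j<k}\frac{\mathbb E\,\ell_k(i_j)}{\delta_k}\ge\frac1{200}.\tag{C.5}$$

Let $R_j$ be the expected sub-optimality of $\pi_j$ under $r_j$. By (C.2), $\mathbb E\,\ell_j(i_j)\lesssim KR_j/H$. Given $r_k$ and $\pi_k$, the stage $i_j$ is uniform on the $K-1$ stages other than $i_k$. So (C.2) also gives $\mathbb E\,\ell_k(i_j)\lesssim R_k/H$.

Since $\delta_{j+1}=K\delta_j$, inequality (C.5) implies $M^2\max_jR_j/(H\delta_j)\gtrsim1$. Moreover, $H\delta_j=(\kappa/5)\sqrt{KH^3/n_j}$. As $R_j$ is an average over rewards of level $j$, one of those rewards has the claimed sub-optimality. ∎

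### C.4. Choice of the Data Distribution

*Proof of Theorem 4.1.* Let $K$ be the largest number of the form $2^q-1$ not exceeding $\Phi^2/(8c_1M^2)$, and let $m=\lfloor S/(8K)\rfloor$. With $c_0=24c_1^2$, the requirements on $K,m,H$ hold. Also $K\asymp\Phi^2/M^2$, $K^{2M}\le\bar C/64$ and $S/16\le N\le S/8$. The construction uses $4N+2K+2\le S$ states, and we make the remaining states unreachable.

Let $\mu$ put mass $1/5$ on each of five groups: the terminal state, the hubs, the code states, the $4N$ pairs at states $y,z,w$, and the pairs at states $x$. Within each of the first four groups it is uniform. In the last group, set
$$\mu(x,a_k)=\frac{K^{-2\max\{k,0\}}}{5N\Lambda},\qquad \Lambda=1+\sum_{k=0}^MK^{-2k}\in[2,3].$$
Take $n_k=T\mu(x,a_k)$. The smallest expected count is $n_M\ge T/(S\bar C)\ge\Phi^2H\ge M^2HK$. So (C.1) holds with $c_2=1$.

By Lemma C.2, a reward of level $j$ has $C^\star\le20K^{2j}\le\bar C$. Hence $1/n_j\ge10NK^{2j}/T\gtrsim SC^\star/T$. Proposition C.1 now gives sub-optimality $\gtrsim M^{-4}\sqrt K\,\varepsilon^\star\gtrsim M^{-5}\Phi\,\varepsilon^\star$. ∎

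*Proof of Corollary 4.3.* Take $m=c_1M^2$, $H=2K$ and $S=4N+2K+2$, and let $K\to\infty$. Let the behavioral policy play $a_k$ with probability $K^{-2k-1}$ for $0\le k\le M$, and $a_{-1}$ otherwise. Let it exit with probability $1/K$ at every $y$.

By (C.3) with $\zeta=1/K$, every stage is entered with discounted probability $\gtrsim1$ from the start of its chain. Consequently, the occupancy $\mu$ is

- $\asymp1/N$ at each state $x,z,w$, and at most $1/N$ there;
- $\gtrsim p/(NK)$ at both pairs at each $y$, and $\gtrsim1/(HK)$ at each hub;
- $\gtrsim1/K$ at each code state, since each lies in at least $(K-1)/2$ hyperplanes;
- $\gtrsim1$ at the terminal state.

Let $T$ be a sufficiently large fixed power of $H$. Then (C.1) holds with $n_k=TK^{-2k-1}/N$. By Lemma C.2, a reward of level $j$ has $C^\star\lesssim K^{2j+1}$. Proposition C.1 therefore gives sub-optimality $\gtrsim M^{-4}\sqrt{H^4SC^\star/T}$.

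The product $HSAC^\star$ is bounded by a polynomial in $H$ that does not depend on $T$. So the $1/T$ term is negligible if the power is large enough. The logarithms are $O(\log H)$, and the proposed guarantee fails as $H\to\infty$. ∎

## D. Proof of Theorem 4.2

The complement of (E1)–(E3) contributes at most $H/T\le\varepsilon^\star$ to the expectation. On the event, (E3) gives $\Gamma\le L^2(\varepsilon^\star)^2/H^2$. The condition on $T$ gives $S\varepsilon^\star\le1$, so $H^2S\Gamma\le L^2\varepsilon^\star$.

By (E1), Cauchy–Schwarz and Lemma B.1, $\langle d^\star,|\xi|\rangle\le H\sqrt{2\Gamma}+H\Gamma$. Lemma B.3 then gives $\langle\hat d^\star,|\xi|\rangle\lesssim L^2\varepsilon^\star$. Since $J^\star=\langle\hat d^\star,r-\xi\rangle$ and $\hat J_b\ge\langle\hat d^\star,r-b\rangle$, every penalty satisfies
$$J^\star-\hat J_b\le\langle\hat d^\star,b\rangle+O(L^2\varepsilon^\star).\tag{D.1}$$

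**(i)** Let $b=b^{\rm irr}$ and $K_0=\min\{S,H\}$. By (E1) and Proposition 3.1, $\xi+2HSL/n\le b$ wherever $b<H$. Lemma B.2 therefore gives $J^\star-J(\hat\pi)\le2(J^\star-\hat J_b)$.

Lemma B.3 gives $\langle\hat d^\star,\eta\rangle\le4\sqrt{H\Gamma}+8HS\Gamma\lesssim L^2$. Hence $\langle\hat d^\star,\omega\rangle\lesssim L^2K_0$ by Proposition 3.1. For any $\lambda>0$,
$$b\le\lambda H^2\omega+\min\{H,\ (1/\lambda+3HS)L/n\}.$$
Applying Lemma B.3 to the last term yields
$$\langle\hat d^\star,b\rangle\lesssim\lambda H^2L^2K_0+\Gamma/\lambda+H^2S\Gamma .$$
With $\lambda=\varepsilon^\star/(H^2\sqrt{K_0})$, the right side is $\lesssim L^2\sqrt{K_0}\,\varepsilon^\star$. Now apply (D.1).

**(ii)** Let $b=b^\varepsilon$ with $\varepsilon\le H$, and put $\Xi=\langle\tilde d,\xi_+\rangle$, with $\tilde d$ as in Lemma B.2. By (E1), for any $\lambda>0$,
$$\xi_+\le\lambda\gamma\operatorname{Var}_{\hat P}(V^\star)+\Big(\frac1{4\lambda}+H\Big)\frac Ln .$$
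Apply Lemma B.1 to $\hat P^{\hat\pi}$ with the rows at dead states set to zero. Since $\gamma\hat PV^\star-V^\star\le\xi$, we obtain
$$\Xi\le\lambda(2H^2+2H\Xi)+\Big(\frac1{4\lambda}+H\Big)\langle\tilde d,L/n\rangle .$$
The choice $\lambda=\varepsilon/(4H^2)$ gives $\Xi\le\varepsilon+(4H^2/\varepsilon)\langle\tilde d,L/n\rangle$. By Lemma B.2, the policy for $b^\varepsilon$ has sub-optimality at most $2[J^\star-(\hat J_{b^\varepsilon}-\varepsilon)]$.

Every $\varepsilon_k$ is at most 1, and the selection rule minimizes this bound over $k$. Lemma B.3 gives $\langle\hat d^\star,b^\varepsilon\rangle\lesssim H^2\Gamma/\varepsilon+H^2S\Gamma$. Together with (D.1), this yields
$$J^\star-J(\hat\pi)\lesssim L^2\min_k\Big[\varepsilon_k+\frac{(\varepsilon^\star)^2}{\varepsilon_k}\Big].$$
Since $1\le C^\star\le\bar C$, some $\varepsilon_k$ lies within a factor $\bar C^{1/(4M)}$ of $\varepsilon^\star$, which proves (ii). ∎
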